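# A conservation law for random sequential message passing beyond the de Almeida–Thouless line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a memory-free message passing algorithm for Ising models with rotation invariant couplings beyond the de Almeida–Thouless (AT) line, where it does not converge. The large system limit is taken before the long time limit. When single nodes are updated at random, at rates that may differ between finitely many classes, the stationary errors in the TAP equations obey a quadratic conservation law. We determine exactly which errors a choice of rates can produce. At distance $\varepsilon$ from the AT line, the mean squared error is of order $\varepsilon$ for parallel updates and $\varepsilon^{3/2}$ for equal rates, and its infimum over all classes and rates is of order $\varepsilon^2$. No schedule that is independent of the couplings and the initialization, and updates each node a bounded number of times, improves on the order $\varepsilon^2$.

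---

Approximate inference in densely connected models often comes down to solving mean-field equations of the Thouless–Anderson–Palmer (TAP) type [1,2]. Message passing algorithms do this by iteration, and for random couplings their dynamics can be followed exactly in the limit of large systems [3–5]. In this limit the iterations for Ising models converge up to the de Almeida–Thouless (AT) line [6] and fail beyond it. The same instability obstructs inference with a mismatched model [7].

A common remedy for a failing iteration is to update the nodes one after another [8]. Çakmak and Opper [9] solved the dynamics of an algorithm in which each node is updated with probability $\eta$ per step. They found that the threshold is the AT line for every $\eta$, and observed that beyond it the iterates keep a constant variance without converging. The threshold is also independent of $\eta$ for latent Gaussian models [10]. This may suggest that the schedule is irrelevant in the unstable phase. A bounded iteration that never settles does, however, leave a definite error in each equation. Can some equations be solved by updating their nodes more often, and what does this cost the others? We know of no earlier treatment of this question.

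In this paper we answer it exactly for random single-node updates with finitely many different rates, taking the large system limit first. The rates redistribute the error but leave one quadratic quantity unchanged. This law and a family of inequalities describe all attainable errors. Equal rates turn out to be the worst choice, and widely separated rates approach the best one. We also obtain lower bounds for arbitrary schedules that are fixed in advance and update each node a bounded number of times.

Several ingredients have precedents. We approximate single-node updates by block updates, as in Refs. [11,12], and control the error of this approximation. For equal rates, our stationary equation is the mechanical analogy known from chaotic neural networks [13,14]. Its first integral for unequal rates is of the kind used in radiative transfer [15] and for nonlocal elliptic equations [16]. Describing attainable performance by conservation laws is an idea from queueing theory [17–19].

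We consider the Ising distribution $p(\mathbf s)\propto\exp(\frac12\mathbf s^\top\mathbf J\mathbf s+h\sum_is_i)$ on $\{-1,1\}^N$, where $\mathbf J=\mathbf O^\top\boldsymbol\Lambda\mathbf O$ and $\mathbf O$ is Haar orthogonal. The diagonal matrix $\boldsymbol\Lambda$ is bounded and deterministic; independent random eigenvalues are covered by conditioning. Its empirical law converges to a law $\mu$, and its largest entry converges to the upper edge $\lambda_+$ of $\mu$. The TAP equations are

$$\mathbf m={\rm Th}\big(\mathbf J\mathbf m-{\rm R}(\chi)\mathbf m\big),\qquad {\rm Th}(x)\doteq\tanh(h+x).\tag{1}$$

Here ${\rm R}$ is the R-transform of $\mu$, so that $z={\rm R}(\chi)+1/\chi$ solves $\int\mu(d\lambda)/(z-\lambda)=\chi$. The parameter $\chi$ satisfies $\chi=\mathbb E\,{\rm Th}'(Z)$, where $Z\sim\mathcal N(0,\sigma^2)$ and $\sigma^2=(1-\chi){\rm R}'(\chi)$. We assume that there is a solution with $z>\lambda_+$ and $\sigma>0$, and we fix it. Following Refs. [5,9], we set

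$$f(x)\doteq{\rm Th}(x)/\chi-x,\qquad \mathbf A\doteq\chi^{-1}(z\mathbf I-\mathbf J)^{-1}-\mathbf I .$$

The norm of $\mathbf A$ is bounded. With $c_A\doteq\chi^2{\rm R}'/(1-\chi^2{\rm R}')$ one has

$$\tfrac1N{\rm tr}\,\mathbf A\to0,\qquad \tfrac1N{\rm tr}\,\mathbf A^2\to c_A,\qquad \mathbb Ef'(Z)=0,\qquad c_A\,\mathbb Ef(Z)^2=\sigma^2 .\tag{2}$$

The last identity holds because Gaussian integration by parts gives $\mathbb Ef(Z)^2=(1-\chi)/\chi^2-\sigma^2$.

The algorithm starts from $\boldsymbol\gamma^{(0)}\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, independent of $\mathbf J$, and iterates

$$\boldsymbol\phi^{(k)}=\mathbf Af(\boldsymbol\gamma^{(k-1)}),\qquad \boldsymbol\gamma^{(k)}=\boldsymbol\gamma^{(k-1)}+\mathbf P^{(k)}\big[\boldsymbol\phi^{(k)}-\boldsymbol\gamma^{(k-1)}\big].\tag{3}$$

The diagonal $0$–$1$ matrices $\mathbf P^{(k)}$ form the *schedule*, which is always independent of $\mathbf J$ and $\boldsymbol\gamma^{(0)}$. We estimate the magnetizations by

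$$\mathbf m^{(k)}\doteq(z\mathbf I-\mathbf J)^{-1}f(\boldsymbol\gamma^{(k)})=\chi\big[\boldsymbol\phi^{(k+1)}+f(\boldsymbol\gamma^{(k)})\big].$$

Then $(\mathbf J-{\rm R}(\chi)\mathbf I)\mathbf m^{(k)}=\boldsymbol\phi^{(k+1)}$, so the normalized error in the TAP equations (1) is exactly

$$\mathbf e^{(k)}\doteq\frac{\mathbf m^{(k)}-{\rm Th}(\mathbf J\mathbf m^{(k)}-{\rm R}(\chi)\mathbf m^{(k)})}{\chi\sqrt{2\mathbb Ef(Z)^2}}=\frac{f(\boldsymbol\gamma^{(k)})-f(\boldsymbol\phi^{(k+1)})}{\sqrt{2\mathbb Ef(Z)^2}}.\tag{4}$$

Our results are expressed through one function. Let $Z,Z'$ be centered and jointly Gaussian, with variances $\sigma^2$ and correlation $1-y$, and define

$$\psi(y)\doteq\frac{\mathbb E[f(Z)-f(Z')]^2}{2\mathbb Ef(Z)^2}=1-\sum_{j\ge0}q_j(1-y)^j,\qquad 0\le y\le1.\tag{5}$$

The $q_j$ are the normalized squared Hermite coefficients of $f$. They sum to one, and $q_1=0$ by (2). Since $f$ is nonconstant with bounded derivatives, $\psi$ is a smooth, strictly increasing and strictly concave map of $[0,1]$ into itself, with $\psi(0)=0$. In particular $|\psi(u)-\psi(u')|\le\psi(|u-u'|)$. The slope

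$$a\doteq\psi'(0)=c_A\,\mathbb Ef'(Z)^2$$

is the parameter $g'(\sigma_\gamma^2)$ of Ref. [9], and $a=1$ is the AT line. **We assume $a>1$ from now on.**

For $0<x\le1$, let $\theta(x)$ be the largest root of $u=x\psi(u)$ in $[0,1]$, and write $\theta\doteq\theta(1)$. The root $\theta(x)$ is positive exactly when $x>1/a$, and is then the only positive root. Finally, let

$$\Phi(x)\doteq\max_{0\le u\le1}\Big[2\int_0^u\psi-\frac{u^2}{x}\Big],\qquad\Phi(0)\doteq0.\tag{6}$$

The maximum is attained at $u=\theta(x)$. Hence $\Phi'(x)=[\theta(x)/x]^2=\psi(\theta(x))^2$, so $\Phi$ is convex and vanishes on $[0,1/a]$.

We first describe a fixed number $K$ of steps, using the state evolution theorem for orthogonal message passing [20, Theorem 1], which builds on Ref. [21]. It concerns the iteration

$$\mathbf x_k=\big(\mathbf A-\tfrac1N{\rm tr}\,\mathbf A\big)\Big[H_k(\mathbf x_1,\dots,\mathbf x_{k-1};\mathbf d)-\sum_{j<k}\overline{\partial_jH_k}\,\mathbf x_j\Big].$$

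Here the $H_k$ are Lipschitz $C^1$ functions applied row by row, and the bar is an average over nodes. The side information $\mathbf d$ is independent of $\mathbf O$, and its empirical law converges in the Wasserstein distance $W_2$. The theorem states that the empirical law of $(\mathbf x_1,\dots,\mathbf x_K,\mathbf d)$ converges in $W_2$, in probability. In the limit, $(X_k)$ is a centered Gaussian vector independent of the side information, with covariances $c_A\mathbb E[\tilde H_k\tilde H_l]$, where $\tilde H_k=H_k-\sum_j\mathbb E[\partial_jH_k]X_j$.

Put $\boldsymbol\phi^{(0)}=\boldsymbol\gamma^{(0)}$, and let $\ell_i(k)$ be the last step up to $k$ at which node $i$ was updated, or zero if there is none. Then $\gamma_i^{(k)}=\phi_i^{(\ell_i(k))}$. Suppose that the empirical law of the update times converges, and write $\langle\cdot\rangle$ for averages over its limit. We take the update times, any class labels and $\mathbf x_0=\boldsymbol\gamma^{(0)}$ as side information, and set $H_{k+1}=\sum_j1\{\ell(k)=j\}f(x_j)$.

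By induction, each $X_j$ has variance $\sigma^2$, and $\mathbb E\,\partial_jH_{k+1}=\Pr(\ell(k)=j)\,\mathbb Ef'(Z)=0$. The subtracted terms therefore vanish in the limit. To meet the Lipschitz hypothesis, interpolate the indicators smoothly and replace $f$ by a bounded function that agrees with it on $[-L,L]$ and has the same Lipschitz constant. By induction over the steps, these changes move the iterates by $o(\sqrt N)$ as $N\to\infty$ and then $L\to\infty$.

Thus the fields $\phi^{(k)}$ are asymptotically Gaussian and independent of the update times. They have variance $\sigma^2$ and correlations $1-Y_{k,l}$, where

$$Y_{k+1,l+1}=\big\langle\psi(Y_{\ell(k),\ell(l)})\big\rangle,\qquad Y_{0,0}=0,\qquad Y_{k,0}=Y_{0,k}=1\quad(k\ge1).\tag{7}$$

Given the update times of a node, its error $e^{(k)}$ has limiting second moment $\psi(Y_{k+1,\ell(k)})$.

We now turn to single-node updates. Divide the nodes into classes $c=1,\dots,n$ with limiting fractions $p_c>0$. At each step, a node of class $c$ is updated independently with probability $r_c\delta_N$, where $r_c>0$ and $\delta_N\to0$. The choice $\delta_N=1/N$ is included. We use the time $t=k\delta_N$ and write $\boldsymbol\phi(t)=\mathbf Af(\boldsymbol\gamma(t))$. Our first goal is the following statement.

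**(I)** *For fixed $0\le s\le t$ and $N\to\infty$, the distance $\frac1N\|\boldsymbol\phi(t)-\boldsymbol\phi(s)\|^2$ converges in probability to $2\sigma^2Y(t,s)$, and the average of $e_i(t)^2$ over class $c$ converges to $\rho_c(t)$, where*

$$Y(t,s)=\sum_cp_c\int_s^t\!dt'\,r_ce^{-r_c(t-t')}\Big[e^{-r_cs}\psi(1)+\int_0^s\!ds'\,r_ce^{-r_c(s-s')}\psi(Y(t',s'))\Big],\tag{8}$$

$$\rho_c(t)=e^{-r_ct}\psi(1)+\int_0^tr_ce^{-r_c(t-s)}\psi(Y(t,s))\,ds.\tag{9}$$

Equation (8) is of Volterra type in $s$. Picard iteration gives a unique solution with values in $[0,1]$, and this solution is Lipschitz because $t$ and $s$ enter only through the limits of integration and the exponentials.

Group the steps into blocks of $\lceil\Delta/\delta_N\rceil$ steps, and let $k_0$ be the start of the block containing $k$. Let $\tilde{\boldsymbol\gamma}$ follow the same update decisions as $\boldsymbol\gamma$, but use the field $\mathbf Af(\tilde{\boldsymbol\gamma}^{(k_0)})$ throughout the block. The decisions are independent of the past, so any vector $\mathbf v$ determined by the past satisfies

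$$\mathbb E\|\boldsymbol\gamma^{(k+1)}-\mathbf v\|^2\le\mathbb E\|\boldsymbol\gamma^{(k)}-\mathbf v\|^2+r_{\max}\delta_N\,\mathbb E\|\boldsymbol\phi^{(k+1)}-\mathbf v\|^2 .$$

On a bounded time interval, the choice $\mathbf v=\mathbf 0$ gives $\mathbb E\|\boldsymbol\gamma^{(k)}\|^2\le CN$. The choice $\mathbf v=\boldsymbol\gamma^{(k_0)}$ then gives $\mathbb E\|\boldsymbol\gamma^{(k)}-\boldsymbol\gamma^{(k_0)}\|^2\le C\Delta N$. In the same way, $D_k\doteq\mathbb E\|\boldsymbol\gamma^{(k)}-\tilde{\boldsymbol\gamma}^{(k)}\|^2$ obeys

$$D_{k+1}\le D_k+C\delta_N(D_{k_0}+\Delta N),$$

and Gronwall's inequality yields $D_k\le C\Delta N$.

At the ends of the blocks, $\tilde{\boldsymbol\gamma}$ is the algorithm (3) with a bounded number of steps and with update probabilities tending to $1-e^{-r_c\Delta}$. For this process, (7) is precisely (8) at the grid points, with the arguments of $Y(t',s')$ rounded down to the grid. By Gronwall's inequality the two solutions differ by $O(\Delta)$. Since (4) is a Lipschitz function of $\boldsymbol\gamma$, letting $\Delta\to0$ proves (I).

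For one class with $r=1$, letting $t\to\infty$ in (8) gives $\partial_sY(\infty,s)=\psi(Y)-Y$. This is the differential equation for $\mathcal C_\phi=\sigma^2(1-Y)$ that was conjectured in Ref. [9] to hold for $\eta=1/N$.

Next we find the stationary state. For a bounded function $F$ of the time lag $\tau>0$, define the positive operator

$$T_rF(\tau)\doteq\int_0^\tau\!du\int_0^\infty\!dv\,r^2e^{-r(\tau-u+v)}F(u+v)=\frac r2\int_0^\infty\big(e^{-r|\tau-\tau'|}-e^{-r(\tau+\tau')}\big)F(\tau')\,d\tau'.$$

The function $w=T_rF$ is the bounded solution of

$$w-w''/r^2=F,\qquad w(0)=0,\qquad\text{and it satisfies}\quad w'(0)=r\int_0^\infty re^{-r\tau}F(\tau)\,d\tau .\tag{10}$$

It is useful to treat at the same time the system in which only a nonempty set $S$ of classes moves. Put $p_S\doteq\sum_{c\in S}p_c$ and

$$\mathcal T_Sy\doteq\sum_{c\in S}p_c\,T_{r_c}\psi(y).$$

This map preserves order, and $\mathcal T_S1\le1$. Its iterates starting from $1$ thus decrease to a fixed point $y_S$. This fixed point dominates every subsolution, meaning every $y$ with values in $[0,1]$ and $y\le\mathcal T_Sy$. We write

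$$w_c\doteq T_{r_c}\psi(y_S),\qquad \rho_c^S\doteq\int_0^\infty r_ce^{-r_c\tau}\psi(y_S(\tau))\,d\tau,$$

and omit $S$ when it contains all classes. We need three properties.

First, $y_S$ and the $w_c$ are concave and nondecreasing. A bounded nonnegative concave function $F$ on $(0,\infty)$ is a positive mixture of the constant $1$ and the functions $\min(\tau,L)$. For these, $F-T_rF$ equals $e^{-r\tau}$ and $\frac12\int_{|\tau-L|}^{\tau+L}e^{-rv}dv$, respectively. Hence, for such $F\ne0$,

$$T_rF\le F,\qquad\text{and }T_rF(\tau)\text{ is strictly increasing in }r.\tag{11}$$

By (10), $T_rF$ is concave. Composition with $\psi$ also preserves concavity, which proves the claim.

Second, $y_S(\infty)=\theta(p_S)$. Dominated convergence gives $w_c(\infty)=\psi(y_S(\infty))$, so $y_S(\infty)$ is a root of $u=p_S\psi(u)$. It remains to exclude $y_S=0$ when $p_Sa>1$. Let $F(\tau)=\zeta\sin\omega\tau$ on $[0,\pi/\omega]$ and $F=0$ beyond. As measures, $F-F''/r^2\le(1+\omega^2/r^2)F$, whence $F\le(1+\omega^2/r^2)T_rF$. Also $\psi(F)\ge F\psi(\zeta)/\zeta$. So $F$ is a nonzero subsolution once $p_S\psi(\zeta)/\zeta\ge1+\omega^2/r_{\min}^2$, which holds for small $\zeta$ and $\omega$.

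Third, the dynamics selects $y$:

$$\lim_{s\to\infty}Y(s+\tau,s)=y(\tau),\qquad\lim_{t\to\infty}\rho_c(t)=\rho_c.\tag{12}$$

Indeed, $y(t-s)$ satisfies (8) with the term $e^{-r_cs}\psi(1)$ replaced by a smaller one. Therefore $d(s)\doteq\sup_{t\ge s}[y(t-s)-Y(t,s)]_+$ obeys $d(s)\le ar_{\max}\int_0^sd$, and so vanishes. Conversely, Fatou's lemma applied to (8) shows that $\limsup_{s\to\infty}Y(s+\tau,s)$ is a subsolution, and hence at most $y(\tau)$. The second limit follows from (9).

We can now state the main result of the paper.

**(II)** *Let $a>1$ and fix the fractions $p_1,\dots,p_n$. For all positive rates, the stationary mean squared errors $\rho_c$ of the single-node dynamics satisfy*

$$\boxed{\ \sum_cp_c\,\rho_c^2=\Phi(1)=2\int_0^\theta[\psi(u)-u]\,du\ }\tag{13}$$

*and, for every nonempty proper subset $S$ of the classes,*

$$\sum_{c\in S}p_c\,\rho_c^2>\Phi(p_S).\tag{14}$$

*Conversely, every positive vector $(\rho_c)$ satisfying (13) and (14) is produced by a choice of rates, which is unique up to a common factor.*

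In the variables $p_c\rho_c^2$, this set is the relative interior of the base polytope of the supermodular function $S\mapsto\Phi(p_S)$. Polytopes of the same type describe the attainable delays in multiclass queues [18,19].

To prove (13), multiply (10) by $2w_c'$ and integrate. Since $w_c'(0)=r_c\rho_c^S$, we obtain

$$(\rho_c^S)^2+w_c(\tau)^2-\frac{w_c'(\tau)^2}{r_c^2}=2\int_0^\tau\psi(y_S)\,dw_c.\tag{15}$$

Now sum over $c\in S$ with weights $p_c$. Because $\sum_{c\in S}p_cw_c=y_S$, the right-hand side becomes $2\int_0^{y_S(\tau)}\psi(u)\,du$, in which the rates no longer appear. As $\tau\to\infty$ we have $w_c\to\theta(p_S)/p_S$, and $w_c'\to0$ by concavity. Hence

$$\sum_{c\in S}p_c(\rho_c^S)^2=\Phi(p_S).\tag{16}$$

For the full set this is (13). For a proper subset, $y_S$ is a subsolution of the full system, so $y\ge y_S$. Then $y\ge\mathcal T_Sy_S+\sum_{c\notin S}p_cT_{r_c}\psi(y)>y_S$ for all $\tau>0$. This gives $\rho_c>\rho_c^S$, and (14) follows from (16).

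The inequalities (14) become equalities when time scales separate. Suppose that each rate in $S$ is at least $\Gamma\ge1$ times each rate outside $S$. A common factor in the rates only rescales $\tau$ and leaves the $\rho_c$ unchanged. We may therefore assume that $r_c\ge\Gamma^{1/2}$ in $S$ and $r_c\le\Gamma^{-1/2}$ outside.

Consider the full system, and put $W=\sum_{c\in S}p_cw_c$. For $c\notin S$ and $\tau\le1$, concavity gives $w_c(\tau)\le w_c'(0)\le\Gamma^{-1/2}$. Thus $\psi(y)\le\psi(W)+a\Gamma^{-1/2}$ on $[0,1]$. For $c\in S$, concavity gives $w_c'(1)\le w_c(1)\le1$. Sum (15) for the full system over $c\in S$ at $\tau=1$, and use $\sum_{c\in S}p_cw_c^2\ge W^2/p_S$. The result is

$$\sum_{c\in S}p_c\rho_c^2\le2\int_0^{W(1)}\!\psi-\frac{W(1)^2}{p_S}+\frac{2a}{\sqrt\Gamma}+\frac1\Gamma\le\Phi(p_S)+\frac{2a+1}{\sqrt\Gamma}.\tag{17}$$

For the converse part of (II), we show the dependence on the rate vector $\mathbf r$ explicitly. If $\mathbf r\le\mathbf r'$ componentwise, then (11) makes $y_{\mathbf r}$ a subsolution for $\mathbf r'$, so $y_{\mathbf r}\le y_{\mathbf r'}$. If also $\mathbf r\ne\mathbf r'$, one more application of $\mathcal T$ makes this inequality strict. Two rate vectors that are not proportional can be rescaled so that $\mathbf r\le\mathbf r'$ with $r_c=r_c'$ for some $c$. Then $\rho_c(\mathbf r)<\rho_c(\mathbf r')$, which proves uniqueness. Moreover, $\mathbf r/\lambda\le\mathbf r'\le\lambda\mathbf r$ implies $y_{\mathbf r}(\tau/\lambda)\le y_{\mathbf r'}(\tau)\le y_{\mathbf r}(\lambda\tau)$. The errors are therefore continuous in the rates.

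Now let $(\rho_c^*)$ satisfy (13) and (14), with $n\ge2$. For log-rates $\mathbf v\in[0,B]^n$, put $d_c(\mathbf v)=p_c[\rho_c(\mathbf v)^2-(\rho_c^*)^2]$. By Brouwer's theorem, the map $\mathbf v\mapsto\mathbf v+\mathbf d(\mathbf v)$, followed by projection onto the cube, has a fixed point. At this point $d_c>0$ forces $v_c=B$, and $d_c<0$ forces $v_c=0$.

The conservation law gives $\sum_cd_c=0$. So if $\mathbf d\ne\mathbf 0$, both $0$ and $B$ occur among the $v_c$, and the sorted values contain a gap of length at least $B/(n-1)$. Let $S$ be the set of classes above this gap. All of them have $d_c\ge0$, and (17) yields

$$\sum_{c\in S}p_c(\rho_c^*)^2\le\Phi(p_S)+(2a+1)e^{-B/(2n-2)}.$$

For large $B$ this contradicts (14). Hence $\mathbf d=\mathbf 0$, and (II) is proved.

The conserved quantity is quadratic in the $\rho_c$, whereas the mean squared error over all nodes is the linear average $\mathcal E\doteq\sum_cp_c\rho_c$. It therefore pays to distribute the error unevenly.

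**(III)** *Let $a>1$. For single-node updates with any finite set of classes and rates,*

$$\mathcal E_{\min}\doteq\int_0^\theta\ln\frac{\psi(u)}u\,du\;<\;\mathcal E\;\le\;\sqrt{\Phi(1)}.\tag{18}$$

*The upper bound is attained exactly when all rates are equal, and $\mathcal E_{\min}$ is the infimum over classes and rates. The lower bound also holds for update probabilities $\eta_c\in(0,1]$ that do not depend on $N$.*

The upper bound follows from (13) and the Cauchy–Schwarz inequality. Equality requires equal errors, which by (II) means equal rates.

For the lower bound, let $\rho(x)$ be the nondecreasing step function on $[0,1]$ that equals $\rho_c$ on an interval of length $p_c$. Put $\rho_*(x)=\theta(x)/x$ and $Q(x)=\int_0^x(\rho^2-\rho_*^2)$. By (13) and (14), $Q\ge0$ at the ends of these intervals. Between them $Q$ is concave, so $Q\ge0$ everywhere. Since $1/\rho$ is nonincreasing, integration by parts gives $\int dQ/\rho\ge0$. Consequently,

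$$\mathcal E-\int_0^1\rho_*\,dx=\int_0^1\frac{dQ}{2\rho}+\int_0^1\frac{(\rho-\rho_*)^2}{2\rho}\,dx>0.\tag{19}$$

The inequality is strict because $\rho>0=\rho_*$ on $(0,1/a)$. The substitution $x=u/\psi(u)$ and a further integration by parts show that $\int_0^1\rho_*\,dx=\mathcal E_{\min}$.

To approach this value, take $n$ classes of equal size with $r_c=\Gamma^{-c}$. As $\Gamma\to\infty$, (13), (14) and (17) give

$$\rho_c^2\to n\big[\Phi(\tfrac cn)-\Phi(\tfrac{c-1}n)\big].$$

Letting $n\to\infty$ then gives $\mathcal E\to\int_0^1\sqrt{\Phi'}=\mathcal E_{\min}$.

It remains to treat fixed probabilities $\eta_c$. The lag is now an integer, and (7) leads to the operator

$$T_\eta F(\tau)=\sum_{u=1}^\tau\sum_{v\ge0}\eta^2(1-\eta)^{\tau-u+v}F(u+v).$$

The sequence $w=T_\eta F$ is the bounded solution of $w-\frac{1-\eta}{\eta^2}\nabla^2w=F$ for $\tau\ge1$, with $w(0)=0$, where $\nabla^2$ is the second difference. The stationary error is $\rho_c^S=\sum_{v\ge0}\eta_c(1-\eta_c)^v\psi(y_S(v+1))=w_c(1)/\eta_c$.

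The three properties of the stationary state carry over. If $F$ is bounded and concave with $F(0)=0$, then $F-\frac{1-\eta}{\eta^2}\nabla^2F\ge F$. Applying $T_\eta$ gives $T_\eta F\le F$, so $T_\eta F$ is concave. The sine subsolution works when $\pi/\omega$ is an integer. In the proof of (12), induction replaces Gronwall's inequality.

Write $y_\tau=y_S(\tau)$. Multiply the difference equation by $w_c(\tau+1)-w_c(\tau-1)$, and sum over $\tau\ge1$ and over $c\in S$ with weights $p_c$. The left-hand side telescopes, and we find

$$\sum_{c\in S}p_c(1-\eta_c)(\rho_c^S)^2+\frac{\theta(p_S)^2}{p_S}=\sum_{\tau\ge0}\big[\psi(y_\tau)+\psi(y_{\tau+1})\big](y_{\tau+1}-y_\tau).\tag{20}$$

The right-hand side is the trapezoidal sum for $2\int_0^{\theta(p_S)}\psi$. To estimate its deficit, bound $\psi$ on each interval by its tangent at the right end. The first interval contributes at most $y_1\psi(y_1)-y_1^2\psi'(y_1)$. By concavity, the later intervals have length at most $y_1$, so each contributes at most $y_1^2[\psi'(y_\tau)-\psi'(y_{\tau+1})]$. The total deficit is thus at most $y_1\psi(y_1)$.

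On the other hand, $\rho_c^S\ge\psi(y_1)$ and $y_1=\sum_{c\in S}p_c\eta_c\rho_c^S$, so that $\sum_{c\in S}p_c\eta_c(\rho_c^S)^2\ge y_1\psi(y_1)$. Adding this inequality to (20) and using $y\ge y_S$, we get $\sum_{c\in S}p_c\rho_c^2\ge\Phi(p_S)$ for every $S$, including the full set. This is all that was needed for (19), and (III) follows.

For one class with a fixed $\eta<1$, the same argument gives

$$\Phi(1)\le\mathcal E^2\le\frac{\Phi(1)}{1-\eta},\tag{21}$$

where the upper bound holds because the trapezoidal sum lies below the integral. For parallel updates, $\eta=1$, we have $y_\tau=\theta$ for all $\tau\ge1$, and $\mathcal E=\theta$.

One may hope to do much better with a designed schedule, such as cyclic sweeps or nested loops. Our last result limits this possibility.

**(IV)** *Let $a>1$ and fix $M$. Consider any schedule, independent of $\mathbf J$ and $\boldsymbol\gamma^{(0)}$, that updates no node more than $M$ times. The number of steps may grow with $N$. With probability tending to one, the final error satisfies*

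$$\frac1N\|\mathbf e\|^2\ge\max_{0\le u\le1}[\psi(u)-u]-o(1).\tag{22}$$

*Moreover, for each $\kappa>0$ there is a $\zeta>0$, independent of $M$ and of the schedule, such that with probability tending to one at most $(1/a+\kappa)N$ nodes have $|e_i|\le\zeta$.*

The fraction $1/a$ is optimal. Take a fast class with $p_1=1/a$ and one slow class. Since $\Phi(1/a)=0$, (17) makes $\rho_1$ arbitrarily small, and the block dynamics used for (I) reproduces this with finitely many steps. In this sense $1/a$ is exactly the largest fraction of the TAP equations that such schedules can solve.

We first prove (IV) for a fixed number $K$ of steps. We condition on the schedule and pass to a subsequence along which the law of the update times converges. For $u_0\in[0,\theta]$, define numbers $u_k$ by $u_{k+1}=\langle\psi(u_{\ell(k)})\rangle$. Induction with (7) and $|\psi(u)-\psi(u')|\le\psi(|u-u'|)$ shows that $|u_k-u_l|\le Y_{k,l}$.

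The value $u_{K+1}$ depends continuously on $u_0$, and equals $u_0$ when $u_0$ is $0$ or $\theta$. It can therefore be made equal to any $u\in[0,\theta]$. With $D\doteq Y_{K+1,\ell(K)}$, this gives

$$u=\big\langle\psi(u_{\ell(K)})\big\rangle\ge\big\langle\psi((u-D)_+)\big\rangle\ge\psi(u)-\langle\psi(D)\rangle.\tag{23}$$

The last average is the limiting mean squared error. Since $\psi(u)\le u$ for $u\ge\theta$, (22) follows.

The first inequality in (23) also gives $\Pr(D\le d)\le u/\psi(u-d)$ for $0<d<u\le\theta$. Choosing $u$ and then $d$ small makes this less than $1/a+\kappa/2$. For $y\in[d,1]$, the densities of the pair $(Z,Z')$ in (5) are bounded by one integrable function. The set $\{f(Z)=f(Z')\}$ has Lebesgue measure zero, because $f$ is analytic and nonconstant. Hence $\Pr(|e|\le\zeta,\,D>d)<\kappa/2$ for a small $\zeta$ that depends neither on $K$ nor on the schedule.

For a growing number of steps, list the update events $\alpha=(k,i)$, of which there are at most $MN$. Let $v_\alpha$ be the value written at event $\alpha$. Let $\xi_\alpha(\mathbf v)$ be $f(v_\alpha)$ minus the value of $f$ at that node just before the event. The map $\boldsymbol\xi$ is Lipschitz with constant $2\|f'\|_\infty$, and (3) becomes

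$$\mathbf v=\mathbf v^0+\mathbf B\,\boldsymbol\xi(\mathbf v),\qquad v^0_{(k,i)}=\phi_i^{(1)},\qquad B_{(k,i),(k',i')}=A_{ii'}1\{k'<k\}.$$

Cut the steps into at most $2M/\delta+1$ consecutive blocks, each of which is a single step or contains at most $\delta N$ events. Let $\mathbf B^\delta$ be the block diagonal part of $\mathbf B$. Replacing $\mathbf B$ by $\mathbf B-\mathbf B^\delta$ gives the algorithm with one step per block. We call its solution $\tilde{\mathbf v}$.

Blocks consisting of a single step contribute nothing to $\mathbf B^\delta$. For unit vectors $\boldsymbol\nu,\boldsymbol\nu'$ supported on any other block, $\boldsymbol\nu^\top\mathbf B^\delta\boldsymbol\nu'={\rm tr}(\mathbf A\mathbf X)$ for a deterministic matrix $\mathbf X$. Since each node has at most $M$ events, $\|\mathbf X\|_F\le M$ and $|{\rm tr}\,\mathbf X|\le M$. As a function of $\mathbf O$, this trace has mean $o(1)$ and is $2M\|\mathbf A\|$-Lipschitz.

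We may take $\mathbf O\in SO(N)$ without changing the law of $\mathbf A$. On this group, an $L$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-c_0Nt^2/L^2}$, for an absolute constant $c_0>0$ [22]. A union bound over two $\frac14$-nets of size $9^{\delta N}$ in each block gives $\|\mathbf B^\delta\|\le CM\sqrt\delta$ with probability tending to one.

Fix $\delta_0$ so small that $2\|f'\|_\infty\|\mathbf B^{\delta_0}\|\le\frac12$. The rest of $\mathbf B$ is strictly block triangular, with boundedly many blocks of norm at most $M\|\mathbf A\|$. Also, $\xi_\alpha$ depends only on the event $\alpha$ and earlier ones. Solving block by block, we obtain for all $\mathbf v,\mathbf v'$

$$\|\mathbf v-\mathbf v'\|\le C_M\big\|[\mathbf v-\mathbf B\boldsymbol\xi(\mathbf v)]-[\mathbf v'-\mathbf B\boldsymbol\xi(\mathbf v')]\big\| .$$

Here $C_M$ denotes constants that do not depend on $N$ or $\delta$. For the true solution $\mathbf v$, the choice $\mathbf v'=\mathbf 0$ gives $\|\mathbf v\|\le C_M\sqrt N$. The choice $\mathbf v'=\tilde{\mathbf v}$ gives $\|\mathbf v-\tilde{\mathbf v}\|\le C_M\sqrt\delta(\sqrt N+\|\tilde{\mathbf v}\|)$.

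For small $\delta$, the final error vectors of the two dynamics thus differ by at most $C_M\sqrt{\delta N}$. In particular, at most $C_M\delta N/\zeta^2$ of their entries differ by more than $\zeta/2$. Letting $\delta\to0$ and halving $\zeta$ completes the proof of (IV).

The results take a simple form near a point of the AT line with $\sigma>0$. Put $a=1+\varepsilon$ and $b=-\psi''(0)/2>0$. Then $\psi(u)=(1+\varepsilon)u-bu^2+O(u^3)$, and we obtain the following mean squared errors.

| Schedule | Exact value | Leading order |
|---|---|---|
| Parallel updates | $\theta$ | $\varepsilon/b$ |
| Single nodes, equal rates | $\big[2\int_0^\theta(\psi(u)-u)\,du\big]^{1/2}$ | $\varepsilon^{3/2}/(\sqrt3\,b)$ |
| Single nodes, infimum over classes and rates | $\int_0^\theta\ln(\psi(u)/u)\,du$ | $\varepsilon^2/(2b)$ |
| Lower bound for all schedules in (IV) | $\max_u[\psi(u)-u]$ | $\varepsilon^2/(4b)$ |

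By (21), the exponent $3/2$ already holds for every fixed $\eta<1$. Although parallel and random sequential updates have the same threshold, they have different critical exponents beyond it.

We have determined the stationary errors of random sequential message passing beyond the AT line. For single-node updates with finitely many rates, a conservation law and its subset inequalities describe the attainable errors completely. They identify the best and the worst rates, and together with (IV) they give the inverse AT parameter a meaning as the largest solvable fraction of the TAP equations. The Ising form of $f$ was needed to interpret (4) as a TAP error. The rest of the analysis used only (2) and the fact that $f$ is analytic and nonconstant with bounded derivatives.

Some questions remain open. We took $N\to\infty$ first, and make no claim about runs in which the typical number of updates per node grows with $N$. The value $\mathcal E_{\min}$ is the exact infimum for independent random updates. Over all schedules in (IV) we have located the optimum near the AT line only to within a factor of two. Finally, a schedule that inspects the couplings or the current messages can generate memory terms, and our bounds do not cover it.

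---

[1] D. J. Thouless, P. W. Anderson, and R. G. Palmer, Philos. Mag. **35**, 593 (1977).

[2] G. Parisi and M. Potters, J. Phys. A **28**, 5267 (1995).

[3] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[4] S. Rangan, P. Schniter, and A. K. Fletcher, *Vector approximate message passing*, arXiv:1610.03082.

[5] B. Çakmak and M. Opper, *Memory-free dynamics for the TAP equations of Ising models with arbitrary rotation invariant ensembles of random coupling matrices*, arXiv:1901.08583.

[6] J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978).

[7] T. Takahashi and Y. Kabashima, *Macroscopic analysis of vector approximate message passing in a model mismatch setting*, arXiv:2001.02824.

[8] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, *Sparse estimation with the swept approximated message-passing algorithm*, arXiv:1406.4311.

[9] B. Çakmak and M. Opper, *Exact solution to the random sequential dynamics of a message passing algorithm*, arXiv:2101.01571.

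[10] B. Çakmak, Y. M. Lu, and M. Opper, *Analysis of random sequential message passing algorithms for approximate inference*, arXiv:2202.08198.

[11] Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborová, *Sequential dynamics in Ising spin glasses*, arXiv:2506.09877.

[12] Y. Kabashima, *Synchronous and asynchronous Monte Carlo dynamics of mean-field spin glasses with rotationally invariant couplings: what they share and where they differ*, arXiv:2610.24942.

[13] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[14] C. van Vreeswijk and H. Sompolinsky, Neural Comput. **10**, 1321 (1998).

[15] G. B. Rybicki, Astrophys. J. **213**, 165 (1977).

[16] X. Cabré and J. Solà-Morales, Commun. Pure Appl. Math. **58**, 1678 (2005).

[17] L. Kleinrock, Nav. Res. Logist. Q. **12**, 181 (1965).

[18] E. G. Coffman and I. Mitrani, Oper. Res. **28**, 810 (1980).

[19] J. G. Shanthikumar and D. D. Yao, Oper. Res. **40**, S293 (1992).

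[20] S. Liu and J. Ma, *Unifying AMP algorithms for rotationally-invariant models*, arXiv:2412.01574.

[21] R. Dudeja, S. Sen, and Y. M. Lu, *Spectral universality in regularized linear regression with nearly deterministic sensing matrices*, arXiv:2208.02753.

[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019), Chap. 5.
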